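\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\renewenvironment{abstract}{\quotation}{\endquotation}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\osc}{osc}

\title{\bfseries Boltzmann statistics of a noisy next-generation neural mass
and Ising energy landscapes of weakly coupled networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

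\begin{abstract}\bfseries\boldmath
Energy landscape analysis describes brain recordings with an Ising model that
is fitted to the data. We derive such a model from the mean-field equations of
quadratic integrate-and-fire neurons with instantaneous synapses and Lorentzian
heterogeneity. One population driven by shared white noise is shown to obey
detailed balance and an explicit Boltzmann law, for every positive
heterogeneity and noise level and every self-coupling. Forces between
populations have no potential. Nevertheless, for any fixed network of bistable
populations with independent noise inputs, we obtain the switching rates and the
stationary probabilities of all activity patterns, with vanishing relative
error, as the noise amplitude $\sigma$ tends to zero and the coupling between
populations is $o(\sigma)$. Under an explicit symmetry condition, which holds
for identical populations with symmetric connections, the patterns follow the
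Ising model. Its parameters are given in closed form, and every Ising model
arises in this way.
\end{abstract}

\noindent
The picture of neural activity as motion in an energy landscape goes back to
Hopfield \cite{hopfield} and has become a method of data analysis
\cite{watanabe,masuda}. The signal from each brain region is reduced to a sign
$s_k=\pm1$, and the frequencies of the resulting patterns are fitted by the
pairwise maximum entropy, or Ising, model
\begin{equation}\label{ising}
 \Pi(s)\propto\exp\Big(\sum_k h_ks_k+\sum_{k<l}K_{kl}s_ks_l\Big).
\end{equation}
The dynamics is then read as a reversible random walk that flips one region at
a time. The Boltzmann form, the absence of higher-order interactions and the
reversibility are all assumptions of the method.

Next-generation neural mass models are exact mean-field equations for quadratic
integrate-and-fire (QIF) neurons \cite{mpr}, and noisy networks of bistable
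masses of this type serve as whole-brain models \cite{rabuffo}. Andrean and
Pedersen \cite{ap} showed that one such mass becomes Hamiltonian when its
heterogeneity vanishes, and proposed its energy as a link to the landscapes
obtained from data. Their analysis is deterministic, so it leaves open whether
this energy governs probabilities, and whether \eqref{ising} follows from it.
Wang and Zheng \cite{wz} studied switching in one population with partly shared
noise, and computed its stationary density numerically.

Here we establish the link. A corrected form of the energy in \cite{ap} gives
the exact stationary law of one population with fully shared noise
(Theorem~\ref{t1}). From it we derive the switching dynamics of weakly coupled
networks at small noise (Theorem~\ref{t2}), and then \eqref{ising} together with
its parameters.

The rate formula for one particle is due to Kramers \cite{kramers}; see
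\cite{lrs} for a proof for Langevin dynamics, and \cite{br,nongibbs} for
diffusions whose stationary law is not a Gibbs measure. Ising-like behavior of
weakly coupled bistable units is known for gradient systems \cite{bfg}, where a
global energy is given from the start. Our networks have degenerate noise and no
such energy. We treat them with the time-reversal identity behind fluctuation
relations \cite{crooks,kn}, combined with a bound on the work done by the
non-conservative forces during a switch.

\section*{A population with fluctuating input is exactly in thermal equilibrium}

Consider an infinite population of QIF neurons with instantaneous synapses of
strength $J\in\mathbb R$, whose excitabilities are Lorentzian with median $\eta$
and half-width $\Delta>0$. All neurons receive a current $I(t)$ and the same
white noise of amplitude $\sigma$. With $\delta=\Delta/\pi$, the firing rate
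$r>0$ and mean voltage $v$ obey \cite{mpr,wz}
\begin{equation}\label{one}
 dr=(\delta+2rv)\,dt,\qquad
 dv=(v^2-\pi^2r^2+Jr+\eta+I)\,dt+\sigma\,dW.
\end{equation}
We take as position and momentum
\[
 x=r^{-1/2},\qquad p=\dot x=-xv-\tfrac12\delta x^3 .
\]
For $\delta=J=0$ this is the classical Ermakov--Pinney substitution
\cite{pinney}. Since $x$ has finite variation,
$dp=-(pv+\frac32\delta x^2p)\,dt-x\,dv$. Inserting $v=-p/x-\delta x^2/2$ gives
\begin{equation}\label{langevin}
 dx=p\,dt,\qquad dp=\big(-U'(x)-\gamma(x)p-xI\big)\,dt-\sigma x\,dW,
\end{equation}
where
\begin{equation}\label{U}
 U(x)=\frac{\pi^2}{2x^2}+J\log x+\frac{\eta x^2}{2}+\frac{\delta^2x^6}{24},
 \qquad \gamma(x)=2\delta x^2 .
\end{equation}
The friction, which comes from heterogeneity, and the variance of the noise,
which comes from the input, are both proportional to $x^2$. They therefore
satisfy Einstein's relation $\sigma^2x^2=2\gamma(x)/\beta$ with a constant
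inverse temperature
\[
 \beta=4\delta/\sigma^2 .
\]
The energy $E=p^2/2+U(x)$ reads, in the original variables,
\begin{equation}\label{E}
 2E=\underbrace{\frac{v^2}{r}+\pi^2r-J\log r+\frac{\eta}{r}}_{H}
 \;+\;\frac{\delta v}{r^2}+\frac{\delta^2}{3r^3}.
\end{equation}
Here $H$ is the Hamiltonian of \cite{ap}, written without rescaling by $J$.

\begin{theorem}\label{t1}
Let $I=0$, $\delta,\sigma>0$ and $J,\eta\in\mathbb R$. Then \eqref{one} has
global solutions and a unique stationary law, with density proportional to
$r^{-2}e^{-\beta E}$ in $(r,v)$. The stationary firing rate has the same law
forwards and backwards in time, and its density is proportional to
\begin{equation}\label{marginal}
 r^{-3/2}\exp\Big[-\frac{2\delta}{\sigma^2}
 \Big(\pi^2r-J\log r+\frac\eta r+\frac{\delta^2}{12r^3}\Big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Global existence and uniqueness of the stationary law are proved in
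Lemma~\ref{global} (Supplementary Material). The generator of \eqref{langevin} is
\[
 (p\,\partial_x-U'\partial_p)+\gamma(x)(\beta^{-1}\partial_p^2-p\,\partial_p).
\]
Let $\Theta(x,p)=(x,-p)$. The first term generates a Hamiltonian flow, and the
second an Ornstein--Uhlenbeck process in $p$ at fixed $x$. Each of these two
semigroups satisfies detailed balance, $P_t^*=\Theta P_t\Theta$, with respect to
the finite measure $e^{-\beta E}dx\,dp$. So do their symmetric splitting
products, which converge in law to \eqref{langevin} because the coefficients are
smooth and there is no explosion. Hence the measure is stationary, and the
stationary process is invariant under time reversal combined with $\Theta$.
Finally $dx\,dp=dr\,dv/(2r^2)$, and integrating out $p$ gives \eqref{marginal}.
\end{proof}

Thus the negative logarithm of the histogram of $r^{-1/2}$ equals $\beta U$ up
to a constant: the landscape estimated from data and the mechanical potential
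coincide. For $J=0$, \eqref{one} is the Riccati equation of a Schr\"odinger
operator with white-noise potential \cite{fl}, taken at complex energy, and
explicit invariant densities are known for related linear problems \cite{mtw}.
The point of Theorem~\ref{t1} is that detailed balance survives the synaptic
feedback, which is what creates bistability.

\section*{The energy barrier gives the cheapest switching stimulus}

The critical points of $U$ solve $\pi^2r^4-Jr^3-\eta r^2=\delta^2/4$, so there
are at most three. We call the population \emph{bistable} if there are three
nondegenerate ones, $x^+<x^0<x^-$. They are the active state, the saddle and the
quiet state. For $\bullet\in\{+,0,-\}$ we write
\[
 r^\bullet=(x^\bullet)^{-2},\qquad U^\bullet=U(x^\bullet),\qquad
 \omega^\bullet=|U''(x^\bullet)|^{1/2},
\]
and we let $b^\pm=U^0-U^\pm$ be the barriers. Without noise, \eqref{langevin}
gives
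\[
 \dot E=\frac{I^2}{8\delta}-2\delta\Big(xp+\frac{I}{4\delta}\Big)^2 .
\]
A current that moves the population from rest at $x^\pm$ across the saddle must
therefore satisfy $\int I^2dt\ge 8\delta b^\pm$. This bound is the infimum.
Indeed, the current $I=-4\delta xp=2\delta\dot r/r^2$ makes the square vanish
and reverses the friction, so it drives the population backwards along the orbit
that descends from the saddle. The two infinite ends of this orbit can be cut
off at arbitrarily small cost, because any smooth curve $x(t)>0$ is produced by
some current, and that current is small if the curve is $C^2$-close to an
equilibrium.

\section*{Switching in a network of bistable populations}

We now couple $n$ bistable populations through their firing rates:
\begin{equation}\label{net}
\begin{aligned}
 dr_k&=(\delta_k+2r_kv_k)\,dt,\\
 dv_k&=\Big[v_k^2-\pi^2r_k^2+J_kr_k+\eta_k
       +\eps\Big(B_k+\sum_{l\ne k}J_{kl}r_l\Big)\Big]dt+\sigma_k\,dW_k .
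\end{aligned}
\end{equation}
The $W_k$ are independent, and the bias currents $B_k$ and weights $J_{kl}$ are
arbitrary real numbers. We let $\sigma\to0$ with the ratios $\sigma_k/\sigma>0$
fixed and $\eps=\eps(\sigma)\ge0$. All other parameters, including $n$, are
fixed. An index $k$ on a quantity defined above refers to the isolated
population $k$; in particular $\beta_k=4\delta_k/\sigma_k^2$.

Population $l$ exerts the force $-\eps J_{kl}x_k/x_l^2$ on population $k$. The
proof of Theorem~\ref{t1} would extend if the form
$\sum\beta_kJ_{kl}x_kx_l^{-2}dx_k$ were closed. That requires
$\beta_kJ_{kl}x_k^4\equiv\beta_lJ_{lk}x_l^4$, which forces all $J_{kl}=0$. So
even symmetric connections have no potential, and a landscape for the network
cannot be obtained by adding potential energies.

For a pattern $s\in\{\pm1\}^n$, let $s^k$ be $s$ with entry $k$ flipped, and set
\[
 D_s=\{s_k(r_k-r_k^0)>0\ \text{for all }k\},\qquad
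 N_s=D_s\cap\{E_k\le U_k^{s_k}+\rho\ \text{for all }k\}.
\]
Thus $D_s$ consists of the states whose binarized activity is $s$, and $N_s$ is
a neighborhood of the corresponding stable state. We fix any $\rho>0$ with
$2\rho\sum_l\beta_l<\min_{k,\pm}\beta_kb_k^\pm$, a condition that does not
depend on $\sigma$. Let $\gamma_k^0=2\delta_k/r_k^0$, and let $\lambda_k>0$ solve
$\lambda_k(\lambda_k+\gamma_k^0)=(\omega_k^0)^2$. With
$I_k(s)=B_k+\sum_{l\ne k}J_{kl}r_l^{s_l}$, define
\begin{equation}\label{rates}
 w_k(s)=\frac{\lambda_k\,\omega_k^{s_k}}{2\pi\,\omega_k^0}
 \exp\Big[-\beta_kb_k^{s_k}
 -\frac{\beta_k\eps}{2}\Big(\frac1{r_k^0}-\frac1{r_k^{s_k}}\Big)I_k(s)\Big],
 \qquad w(s)=\sum_kw_k(s).
\end{equation}
Let $\Pi$ be the stationary law of the Markov chain that jumps from $s$ to $s^k$
at rate $w_k(s)$. We write $\sim$ when the ratio of two quantities tends to one.

\begin{theorem}\label{t2}
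Let every population in \eqref{net} be bistable, and let $\sigma\to0$ with
$\eps/\sigma\to0$.
\begin{enumerate}
\item[(a)] Start at $z\in N_s$. Let $T$ be the first entrance time into a set
$N_{s'}$ with $s'\neq s$, and let $S$ be the pattern entered. Uniformly in $z$,
for each $k$ and each fixed $u\ge0$,
\[
 \EE_zT\sim\frac1{w(s)},\qquad
 \EE_z\big[e^{-uw(s)T};\,S=s^k\big]\sim\frac1{1+u}\,\frac{w_k(s)}{w(s)} .
\]
\item[(b)] For small $\sigma$ the network has a unique stationary law
$P_{\rm st}$, and $P_{\rm st}(D_s)\sim\Pi(s)$ for every pattern $s$.
\end{enumerate}
\end{theorem}

Part (a) says that, in the limit, dwell times are exponential and populations
flip one at a time at the rates \eqref{rates}. All errors are relative, so the
theorem also covers exponentially rare flips and patterns.

The proof is given in the Supplementary Material. We compare the network with
independent populations whose inputs are frozen at $\eps I_k(s)$, to which
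Theorem~\ref{t1} applies. Time reversal turns a rare ascent to the saddle into a
typical descent, weighted by the exponential of the work done by the remaining
forces. While one population descends, the others stay within $O(\sigma)$ of
their stable states. In units of the temperature the work is therefore of order
$\eps\sigma/\sigma^2$, and the weight tends to one.

The condition $\eps=o(\sigma)$ cannot be relaxed to $\eps=O(\sigma)$. For $n=1$
and $\eps=\sigma$, Laplace's method applied to \eqref{marginal} gives
\[
 \log\frac{P_{\rm st}(D_+)}{P_{\rm st}(D_-)}-\log\frac{\Pi(+)}{\Pi(-)}
 \longrightarrow\frac{\beta\eps^2B^2}{2}
 \Big(\frac1{r^+(\omega^+)^2}-\frac1{r^-(\omega^-)^2}\Big).
\]
For $B\ne0$ this constant is nonzero near either end of the bistable range.

\section*{The Ising landscape and its parameters}

Put $\bar r_k=(r_k^++r_k^-)/2$ and $\hat r_k=(r_k^+-r_k^-)/2$, and define
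\begin{align}
 K_{kl}&=\frac{2\eps\,\delta_k}{\sigma_k^2}\,
   \frac{\hat r_k\hat r_l}{r_k^+r_k^-}\,J_{kl},\label{K}\\
 h_k&=\frac{\beta_k}{2}(U_k^--U_k^+)+\frac12\log\frac{\omega_k^-}{\omega_k^+}
   +\frac{2\eps\,\delta_k}{\sigma_k^2}\,\frac{\hat r_k}{r_k^+r_k^-}
   \Big(B_k+\sum_{l\ne k}J_{kl}\bar r_l\Big).\label{h}
\end{align}

\begin{corollary}
Under the assumptions of Theorem~\ref{t2}, with $\eps>0$, the chain
\eqref{rates} is reversible if and only if
\begin{equation}\label{sym}
 \frac{\delta_kJ_{kl}}{\sigma_k^2\,r_k^+r_k^-}
 =\frac{\delta_lJ_{lk}}{\sigma_l^2\,r_l^+r_l^-}\qquad\text{for all }k\neq l .
\end{equation}
In that case $P_{\rm st}(D_s)\sim\Pi(s)$, where $\Pi$ is the Ising law
\eqref{ising} with parameters \eqref{K} and \eqref{h}. Every Ising law on $n$
spins is the limit of the pattern distributions of networks of $n$ identical
populations with symmetric weights and suitable bias currents.
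\end{corollary}

\begin{proof}
Insert $r_l^{s_l}=\bar r_l+\hat r_ls_l$ in \eqref{rates}. For $s_k=-1$ the saddle
quantities cancel in the ratio
\[
 \frac{w_k(s)}{w_k(s^k)}=\exp\Big(2h_k+2\sum_{l\ne k}K_{kl}s_l\Big).
\]
Condition \eqref{sym} says that $K$ is symmetric, and the last identity is then
detailed balance for \eqref{ising}. Conversely, around a square of patterns in
which only $s_k$ and $s_l$ vary, the product of the ratios of forward to
backward rates is $\exp(\pm4(K_{kl}-K_{lk}))$. For a reversible chain it must
equal one.

For the last claim, choose $\eta$ so that $U^+=U^-$. This is possible because
$U^+-U^-$ has opposite signs at the two ends of the bistable range. Take
$\sigma_k=\sigma$ and $\eps=\sigma^2$. Then \eqref{K} and \eqref{h} do not depend
on $\sigma$, and any prescribed values are obtained by solving first for
$J_{kl}$ and then for $B_k$.
\end{proof}

Ising interactions of order one correspond to $\eps$ of order $\sigma^2$, well
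inside the range of Theorem~\ref{t2}. The theorem also allows the interactions
to diverge, at any rate $o(1/\sigma)$.

\section*{Conclusions}

Heterogeneity does more than perturb the Hamiltonian structure found in
\cite{ap}. Together with shared input noise it forms an exact heat bath, at
temperature $\pi\sigma^2/(4\Delta)$. In weakly coupled networks of bistable
populations at small noise, the assumptions of energy landscape analysis then
become consequences of the model, provided that \eqref{sym} holds.

The formulas say what a fitted landscape measures in this regime. By \eqref{K},
an Ising interaction is a synaptic weight multiplied by local factors, so it can
change with heterogeneity or input noise while the connections stay the same. By
\eqref{sym}, symmetric connections between unequal populations generally produce
probability currents, which an equilibrium model cannot represent. By
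\eqref{rates}, dwell times depend on the saddle of each population, which does
not appear in $h$ or $K$. They cannot be inferred from the fitted landscape alone.

Our results concern the mean-field equations \eqref{one} and \eqref{net}. They do
not cover finite-size noise, delays, or strong coupling between populations,
such as the mutual inhibition studied in \cite{ap}. At strong coupling,
oscillations have been found numerically even for two populations \cite{pp}, so
a description by static patterns alone should not be expected in general.

\newpage
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\begin{center}\section*{Supplementary Material}\end{center}

We write $Z_t$ for the network in the coordinates $z=(z_k)_k$, $z_k=(x_k,p_k)$,
and $\cL$ for its generator. With
$\Gamma(F)=\sum_k\sigma_k^2x_k^2(\partial_{p_k}F)^2$ we have
$\cL\psi(F)=\psi'\cL F+\frac12\psi''\Gamma(F)$. An \emph{equilibrium} is one of
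the $3^n$ equilibria of the uncoupled, noise-free system, and $z^s$ is the
stable one with pattern $s$.

The constants $c,C>0$ do not depend on $\sigma$ and may change from line to
line. \emph{Exponentially small} means $O(e^{-c/\sigma^2})$, and $e^{o}$ stands
for a factor $\exp(o(\sigma^{-2}))$. For example,
$w_k(s)=e^{o}\exp(-\beta_kb_k^{s_k})$. We set $\ell=|\log\sigma|$ and
$L=\sigma^{-3}$.

\subsection*{Global existence and ergodicity}

\begin{lemma}\label{global}
Let the $\sigma_k>0$ be bounded and $\eps$ sufficiently small; bistability is not
needed. There is a smooth $\cV\ge1$ with compact sublevel sets such that
$\cL\cV\le C_0-\cV$. The process is global and geometrically ergodic, with a
unique stationary law. For fixed $\sigma$, the hitting time of any nonempty open
set has a second moment that is bounded on compact sets of initial states.
\end{lemma}

\begin{proof}
For one population with input $I$, put $q=v+\mathrm i(1+\pi r)$. Then $|q|\ge1$,
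$0<\arg q<\pi$, and $dq=(q^2+O(|q|+|I|))\,dt+\sigma\,dW$. Let
\[
 V=\log\frac{|q|^2}{r}-\arg q
   +\operatorname{Re}\big(2e^{-\mathrm i\pi/4}q^{-1/2}\big).
\]
The first term tends to infinity as $r\to0$ or $|q|\to\infty$. The other two are
bounded, as are $\partial_vV$ and $\partial_v^2V$. Up to errors $O(1+|I|)$, the
three terms have drifts $-\delta/r$, $-\pi r$ and
$-\operatorname{Re}(e^{-\mathrm i\pi/4}q^{1/2})\le-|q|^{1/2}/\sqrt2$. In the
network $|I|\le C\eps(1+\sum_lr_l)$, so for small $\eps$
\[
 \cL\sum_kV_k\le C-c\sum_k\big(r_k^{-1}+r_k+|q_k|^{1/2}\big).
\]
The right side tends to $-\infty$ outside compact sets, and $\Gamma(\sum V_k)$
is bounded. A multiple of $\exp\sum V_k$ is thus the required $\cV$.

The noise fields $x_k\partial_{p_k}$ and their brackets with the drift span the
tangent space, so transition densities are smooth by H\"ormander's theorem. Any
smooth positive curves $x_k(t)$ can be produced by controls, so every open set
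is reached with positive probability at every positive time. These two facts and
the Lyapunov inequality give the remaining claims by Harris' theorem \cite{msh}.
\end{proof}

\subsection*{Large excursions}

From now on we assume the hypotheses of Theorem~\ref{t2} and fix a pattern $s$.
Let $\cK_0$ and $\cK$ be the compact sets on which $\max_k(E_k-U_k^0)$ is at most
$M_0$ and $M$, respectively. We fix $M_0>\rho$ such that
$\{\cV\le4C_0\}\subset\cK_0$. The constant $M>M_0$ is chosen in
Lemma~\ref{rare}.

Let $d_k$ be the distance from $z_k$ to the nearest of its three equilibria, so
that $d_k^2\asymp p_k^2+U_k'(x_k)^2$ on $\cK$. As is usual for damped systems, we
add a small cross term to the energy, $\tilde E_k=E_k+\kappa p_kU_k'(x_k)$. On
$\cK$ the input is $I=O(\eps)$. For $0<\theta<1$, omitting the index $k$,
\begin{align*}
 \cL\tilde E+\tfrac12\theta\beta\,\Gamma(\tilde E)
 ={}&\kappa U''p^2-\kappa U'^2-(\gamma p+xI)(p+\kappa U')\\
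 &+\theta\gamma(p+\kappa U')^2+\gamma/\beta .
\end{align*}
If $\kappa>0$ is small enough, depending on $\theta$ and $M$, Young's inequality
and $\eps\le\sigma$ give
\begin{equation}\label{strict}
 \cL\tilde E_k+\tfrac12\theta\beta_k\Gamma(\tilde E_k)\le C\sigma^2-cd_k^2,
 \qquad \Gamma(\tilde E_k)\le C\sigma^2d_k^2\qquad\text{on }\cK .
\end{equation}

\begin{lemma}\label{rare}
For $M$ large enough, the following hold uniformly for $z\in\cK_0$.
\begin{enumerate}
\item[(i)] The probability of leaving $\cK$ before time $L$ is at most
$\exp(-\sum_k\beta_k(b_k^++b_k^-))$.
\item[(ii)] If $E_k(z_k)\le U_k^0+\rho/2$, the probability that $E_k$ reaches
$U_k^0+\rho$ before time $L$ is exponentially small.
\item[(iii)] For $k$ in a set $A$, fix $0\le e_k<e_k'\le b_k^{s_k}$. Suppose that
$z_k$ lies on side $s_k$ of its saddle, with $E_k(z_k)\le U_k^{s_k}+e_k+o(1)$.
The probability that each $E_k$, $k\in A$, reaches $U_k^{s_k}+e_k'$ before time
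$L$ is at most $e^{o}\exp(-\sum_{k\in A}\beta_k(e_k'-e_k))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stop the process when it leaves $\cK$, and let
$\Lambda_k=\exp(\theta\beta_k(\tilde E_k-U_k^{s_k}))$. By \eqref{strict},
$\cL\Lambda_k\le\Lambda_k(C-cd_k^2/\sigma^2)$, which is positive only where
$d_k=O(\sigma)$. The saddle is the highest equilibrium, so
$\cL\Lambda_k\le C\exp(\theta\beta_kb_k^{s_k})$. Optional stopping shows that,
from $E_k\le U_k^0+e$ with $e\ge0$, the level $U_k^0+e'$ is reached before time
$L$ with probability at most $CL\exp(-\theta\beta_k(e'-e-C\kappa))$. Choosing
$M$ large and then $\kappa$ small proves (i) and (ii).

For (iii), first let $e_k'<b_k^{s_k}$, and stop each $\Lambda_k$ when $E_k$
reaches its level. Until then population $k$ stays in its own well, so
$\cL\Lambda_k\le C$. The $\Lambda_k$ have no cross variation, so
$y_A(t)=\EE_z\prod_{k\in A}\Lambda_k$ satisfies
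$y_A(t)\le y_A(0)+C\sum_{k\in A}\int_0^ty_{A\setminus\{k\}}$. Induction on $|A|$
gives $y_A(L)\le\prod_{k\in A}(\Lambda_k(z)+CL)$. Now apply Markov's inequality
and (i). Since $1-\theta$ and $\kappa$ can be arbitrarily small, the bound
follows. The case $e_k'=b_k^{s_k}$ follows by monotonicity.
\end{proof}

We now fix $\theta=\frac12$, and take $\kappa$ so small that also
$\tilde E_l-U_l^{s_l}\asymp d_l^2$ on the part of
$\{E_l\le U_l^{s_l}+2\rho\}$ on side $s_l$.

\subsection*{Relaxation to a stable state}

Let $G$ be the ball of radius $\sigma$ around $z^s$ in the coordinates
$(\log x_k,p_k/x_k)_k$. We attach a clock that rings at rate one while
$Z_t\in G$. Let $\tau$ be its first ring and $\zeta=\tau\wedge T$. The rings cut
the path into excursions. We also use the open sets
\begin{align*}
 \cO_0&=\{z\in D_s:\ E_l<U_l^{s_l}+2\rho\text{ for all }l\},\\
 \cO_k&=\{E_k<U_k^0+\rho;\ z_l\text{ on side }s_l
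 \text{ and }E_l<U_l^{s_l}+2\rho\text{ for }l\ne k\}\setminus N_{s^k}.
\end{align*}
They are invariant under $\Theta$, as is $G$, and $\cO_0\subset\cO_k$. For
$0\le k\le n$, let $\zeta_k\le\zeta$ be the minimum of $\tau$ and the exit time
from $\cO_k$.

Near an equilibrium $z^*$, the process $(Z_t-z^*)/\sigma$ converges on bounded
time intervals to the linearized uncoupled diffusion, uniformly for bounded
initial values. In the coordinates $(\log x_k,p_k/x_k)$ the noise is additive,
and the rescaled drift differs from its linearization only in the noisy
components, by $O(\sigma+\eps/\sigma)$ on bounded sets. By Girsanov's theorem,
the convergence then holds in total variation. The linear diffusion has a
positive Gaussian density at times $1\le t\le2$. Hence:
\begin{equation}\label{doeblin}
 \parbox{0.82\textwidth}{for any two initial states $z^s+O(\sigma)$, the laws of
 $Z_\tau$ on the event $\{\tau=\zeta_0\le2\}$ have a common part of mass at
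 least $c$.}
\end{equation}

Put $\cE=\sum_k\tilde E_k$ and $d^2=\sum_kd_k^2$. By \eqref{strict}, for a small
fixed $\alpha>0$,
\begin{equation}\label{total}
 \cL\cE+\frac{\alpha}{2\sigma^2}\Gamma(\cE)\le C\sigma^2-cd^2
 \qquad\text{on }\cK.
\end{equation}
For $0\le a<1$, define $\psi_a$ by
\[
 \psi_a'(e)=\sum_{z^*}\big[\sigma^4/\alpha^2+(e-\cE(z^*))^2\big]^{(a-2)/4},
 \qquad\min_\cK\psi_a(\cE)=0,
\]
where the sum runs over all equilibria. On $\cK$ we have
$\psi_0(\cE)\le C\ell$, and $\psi_a(\cE)\le C$ for fixed $a>0$. Moreover
$|\psi_a''|\le\alpha\sigma^{-2}\psi_a'$, and $|\cE-\cE(z^*)|\le Cd^2$ for the
nearest equilibrium. Therefore
\begin{equation}\label{psi}
 \cL\psi_a(\cE)\le\psi_a'(\cE)(C\sigma^2-cd^2),\qquad
 c(\sigma^2+d^2)^{a/2-1}\le\psi_a'(\cE)\le C\sigma^{a-2}.
\end{equation}

\begin{lemma}\label{relax}
\textup{(i)} For all $z$ and $t$, $\PP_z(\zeta>t)\le C\cV(z)e^{-ct/\ell}$.

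\textup{(ii)} Let $z^*$ be obtained from $z^s$ by placing population $k$ at its
saddle. Let $z=z^*+O(\sigma)$ and
$(\hat x,\hat p)=s_k\sqrt{\beta_k}\,(x_k-x_k^0,p_k)$. With $\Phi$ the standard
normal distribution function,
\[
 \PP_z(\tau=\zeta_k)=\Phi\Big(-\sqrt{\lambda_k/\gamma_k^0}\,
 \big[\hat p+(\lambda_k+\gamma_k^0)\hat x\big]\Big)+o(1).
\]
\end{lemma}

\begin{proof}
Let $\cB=\{d\le R\sigma\}\supset G$, with $R$ large and fixed. On
$\cK\setminus\cB$, \eqref{psi} gives $\cL\psi_0(\cE)\le-c$. The mean time to
reach $\cB$ or leave $\cK$ is thus at most $C\ell$. Until that time
$\exp(\alpha\cE/\sigma^2)$ is a supermartingale, by \eqref{total}.

Next consider the linearization at the saddle of one population. Omitting
indices, $d\hat x=\hat p\,dt$ and
$d\hat p=(\omega^2\hat x-\gamma\hat p)\,dt\pm\sqrt{2\gamma}\,dW$. The variable
$\hat p-\lambda\hat x$ is a stable Ornstein--Uhlenbeck process, while
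$\xi=\hat p+(\lambda+\gamma)\hat x$ obeys
$d\xi=\lambda\xi\,dt\pm\sqrt{2\gamma}\,dW$. Hence, with an error bounded in
probability,
\begin{equation}\label{escape}
 (\hat x_t,\hat p_t)=\frac{e^{\lambda t}\xi_\infty}{2\lambda+\gamma}(1,\lambda)+O(1),
\end{equation}
where $\xi_\infty$ is Gaussian with mean $\xi_0$ and variance $\gamma/\lambda$.
The quadratic part of $\tilde E$ takes the negative value
$\frac12(\lambda^2-\omega^2)-\kappa\omega^2\lambda$ at $(1,\lambda)$.

Now start in $\cB$ near any unstable equilibrium $z^*$, and let $R_1\gg R^2$. By
\eqref{escape}, at a sufficiently large fixed time we have
$\cE\le\cE(z^*)-R_1\sigma^2$, with probability as close to one as we wish. By the
supermartingale property, except with probability $e^{-\alpha R_1/2}$,
\begin{equation}\label{below}
 \cE<\cE(z^*)-R_1\sigma^2/2\quad
 \text{from then until $\cB$ is reached or $\cK$ is left.}
\end{equation}
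The next component of $\cB$ visited thus belongs to an equilibrium with a lower
value of $\cE$.

Start in $\cK_0$ and repeat this at most $3^n$ times. By Lemma~\ref{rare}(i) and
Markov's inequality, the process comes within $R\sigma$ of a stable equilibrium
by time $C\ell$, with probability at least $\frac12$. Either $T$ has then
occurred, or \eqref{doeblin} applies. So $\PP_z(\zeta\le t_1)\ge c$ on $\cK_0$,
for some $t_1=C\ell$. Lemma~\ref{global} gives
$\EE_z\cV(Z_{t_1})\le\cV(z)/2+C_0$, and $\cV>4C_0$ outside $\cK_0$. For a large
constant $C_1$ it follows that, for all $z$,
\[
 \EE_z\big[C_1+\cV(Z_{t_1});\,\zeta>t_1\big]\le(1-c)\big(C_1+\cV(z)\big).
\]
Iteration proves (i).

For (ii), Lemma~\ref{rare} and (i) show that, with probability tending to one,
the energy constraints defining $\cO_k$ hold up to time $\zeta$. Under these
constraints $\cE\ge\cE(z^*)$ on the surface $x_k=x_k^0$. By \eqref{below}, the
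side selected in \eqref{escape} is kept until $\cB$ is reached. If
$\xi_\infty>0$, the process enters $N_{s^k}$ before the clock can ring. If
$\xi_\infty<0$, it comes within $R\sigma$ of $z^s$. From there the clock rings
before $\cO_0$ is left, with probability tending to one, by (i) and
Lemma~\ref{rare}(iii). The probability that $\xi_\infty<0$ is the stated one.
\end{proof}

By (i), both $\PP_z(\zeta>L)$ and $\EE_z[\zeta;\zeta>L]$ are smaller than any
$e^{-C/\sigma^2}$, uniformly on $\cK_0$. We may therefore apply
Lemma~\ref{rare} to a whole excursion.

\subsection*{Time reversal and the work of the coupling}

Replace the input to population $k$ by the constant $\eps I_k(s)$. The resulting
\emph{frozen} populations are independent, with potentials
$\hat U_k=U_k+\eps I_k(s)x_k^2/2$. By Theorem~\ref{t1} they obey detailed balance
with respect to
\[
 \mu(dz)=e^{-\cH(z)}dz,\qquad
 \cH=\sum_k\beta_k\big(p_k^2/2+\hat U_k(x_k)\big).
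\]
The remaining forces, and their work in units of the temperature, are
\[
 f_j=-\eps x_j\sum_{l\ne j}J_{jl}(r_l-r_l^{s_l}),\qquad
 \cA_t=\sum_j\beta_j\int_0^tf_jp_j\,dt'.
\]
For a bounded function $g\ge0$ on $G$, define $\cR_kg$ on $\cO_k$ by
\[
 (\cR_kg)(\Theta z)=\EE_z\big[g(\Theta Z_\tau)e^{-\cA_\tau};\,\tau=\zeta_k\big].
\]

\begin{lemma}\label{reverse}
For $0\le k\le n$ and bounded $F$,
\[
 \int_Gg(z)\,\EE_z\Big[\int_0^{\zeta_k}F(Z_t)\,dt\Big]\mu(dz)
 =\int_{\cO_k}F\,\cR_kg\,d\mu .
\]
\end{lemma}

\begin{proof}
On paths that stay in $\cO_k$ during $[0,t]$, the density of the network with
respect to the frozen system has, by Girsanov's theorem, the logarithm
\[
 \sum_j\int_0^t\frac{f_j}{\sigma_j^2x_j^2}
 \Big[dp_j+\big(\hat U_j'+\gamma_jp_j-\tfrac12f_j\big)dt'\Big].
\]
The coefficient of $dp_j$ depends only on the positions, which are $C^1$ in
time, so the integral is defined pathwise. Under the reversal
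$Z_{t'}\mapsto\Theta Z_{t-t'}$ all terms are unchanged except the friction term,
which equals $\cA_t/2$ and changes sign. Let $\mathsf k_t$ be
$\exp(-\int_0^t1_G(Z))$ times the indicator of staying in $\cO_k$ during $[0,t]$.
It is also unchanged by reversal. Detailed balance of the frozen system gives
\[
 \int(1_Gg)(z)\,\EE_z[F(Z_t)\mathsf k_t]\,d\mu
 =\int F(\Theta z)\,\EE_z[(1_Gg)(\Theta Z_t)e^{-\cA_t}\mathsf k_t]\,d\mu .
\]
Integrate over $t$. Given the path, $\mathsf k_t$ is the probability that
$\zeta_k>t$, and $1_G(Z_t)\mathsf k_t\,dt$ is the probability that
$\tau=\zeta_k\in dt$.
\end{proof}

The next lemma shows that the work is negligible, even though the descent from
a saddle takes a time of order $\ell$. For $k\ge1$, define on $\cO_k$
\[
 m^2=1+\sigma^{-2}\sum_{l\ne k}(\tilde E_l-U_l^{s_l})
 \asymp1+\sigma^{-2}\sum_{l\ne k}d_l^2 .
\]

\begin{lemma}\label{work}
For $k\ge1$ and $z\in\cO_k$,
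\[
 \EE_z\big[e^{|\cA_\tau|}-1;\,\tau=\zeta_k\big]
 \le\exp\big(C(\eps/\sigma)\,m(z)^2\big)-1 .
\]
\end{lemma}

Since $\{\tau=\zeta_0\}\subset\{\tau=\zeta_1\}$, the bound also applies to $\cO_0$.

\begin{proof}
Let $\phi^2=\sigma^2+p_k^2+U_k'(x_k)^2$. The work is a sum, over $j\ne l$, of the
integrals
\[
 \int(r_l-r_l^{s_l})\,d\big(x_j^2-(x_j^{s_j})^2\big)
\]
with coefficients $O(\eps/\sigma^2)$. The integrand is $O(\sigma m\phi)\,dt$ if
$j=k$, and $O(\sigma^2m^2)\,dt$ if $j,l\ne k$. If $l=k$ we integrate by parts.
This gives an integrand $O(\sigma m\phi)\,dt$ and boundary terms
$O(\sigma m(z))$, because $m(Z_\tau)\le C$. Thus, for any fixed $0<a<1$, on
$\{\tau=\zeta_k\}$,
\begin{equation}\label{AX}
 |\cA_\tau|\le C\frac\eps\sigma X,\qquad
 X=m(z)+\int_0^{\zeta_k}\big(\phi^am+\sigma^am^2\big)\,dt .
\end{equation}

We bound $X$ with a Lyapunov function. By \eqref{strict},
\[
 \cL m^2\le C-cm^2,\quad\Gamma(m^2)\le Cm^2,\quad
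 \cL m\le C-cm,\quad\Gamma(m)\le C.
\]
Also $|\cL\phi^2|\le C\phi^2$ and $\Gamma(\phi^2)\le C\sigma^2\phi^2$. Hence
$\cL\phi^a\le Ca\phi^a$, with $C$ independent of $a$, and
$\Gamma(\phi^a)\le C\sigma^{2a}$. The functions $\phi$ and $m$ involve different
populations and have no cross variation. Fixing $a$ small, we get
\[
 \cL(\phi^am)\le C\phi^a-c\phi^am,\qquad
 \Gamma(\phi^am)\le C\phi^a+C\sigma^{2a}m^2 .
\]
Further, $\Gamma(\psi_a(\cE))\le C\sigma^a\psi_a'(\cE)d^2$, so \eqref{psi} gives
$\cL\psi_a(\cE)+\Gamma(\psi_a(\cE))\le C\sigma^a-c\phi^a$.

Put $\Psi=\phi^am+C_2\psi_a(\cE)+\sigma^am^2$, so that $0\le\Psi\le Cm^2$. Taking
$C_2$ large and then $\theta_1>0$ small, we obtain
\[
 \cL\Psi+\tfrac12\theta_1\Gamma(\Psi)\le C\sigma^a-c(\phi^am+\sigma^am^2).
\]
The exponential supermartingale of $\theta_1\Psi$ now yields
$\EE_z\exp(cX-C\sigma^a\zeta_k)\le e^{Cm(z)^2}$. Since $\sigma^a\ell\to0$,
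Lemma~\ref{relax}(i) gives $\EE_ze^{C\sigma^a\zeta_k}\le C$. By the
Cauchy--Schwarz inequality, $\EE_ze^{cX/2}\le e^{Cm(z)^2}$. As
$\eps/\sigma\to0$, Jensen's inequality and \eqref{AX} finish the proof.
\end{proof}

\subsection*{The probability of switching in one excursion}

Let $Q_0F(z)=\EE_z[F(Z_\tau);\tau=\zeta_0]$ for $z\in G$. The mass defect of
$Q_0$ is exponentially small, by Lemma~\ref{rare}(iii). With \eqref{doeblin} this
gives, for the oscillation and the supremum norm on $G$,
\begin{equation}\label{contract}
 \osc Q_0F\le(1-c)\osc F+e^{-c/\sigma^2}\|F\| .
\end{equation}
Let $\bar\mu=\mu|_G/\mu(G)$, $j_0=\lceil\sigma^{-2}\rceil$ and
$\nu=\bar\mu Q_0^{j_0}$. Put $\bar t=\mu(\cO_0)/\mu(G)$, so that $\bar t\asymp1$.

\begin{lemma}\label{flux}
$\EE_\nu\zeta\sim\bar t$ and $\PP_\nu(T<\tau,\,S=s^k)\sim\bar t\,w_k(s)$.
\end{lemma}

\begin{proof}
Let $g_j$ be the density of $\bar\mu Q_0^j$ with respect to $\bar\mu$.
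Lemma~\ref{reverse}, with $F$ supported in $G$, shows that $g_{j+1}=\cR_0g_j$ on
$G$. By Lemma~\ref{work} and \eqref{contract},
\[
 \osc g_{j+1}\le(1-c)\osc g_j+o(1)\|g_j\|,\qquad\|g_j\|\le1+\osc g_j .
\]
Since $g_0=1$, we have $\osc g_j=o(1)$ uniformly in $j$. The mass of $\nu$ tends
to one, so $g=g_{j_0}$ tends to one uniformly. By Lemma~\ref{work} again,
\begin{equation}\label{Rg}
\begin{aligned}
 (\cR_kg)(\Theta z)&\le C\exp\big(o(1)\,m(z)^2\big),\\
 (\cR_kg)(\Theta z)&=\PP_z(\tau=\zeta_k)+o(1)\quad\text{if }m(z)=O(1).
\end{aligned}
\end{equation}

Apply Lemma~\ref{reverse} in $\cO_0$ with $F=1$, and rescale by
$Y=(z-z^s)/\sigma$. There $\cH(z)-\cH(z^s)\ge c|Y|^2-C$, and the terms containing
$\eps$ are $O(|Y|\eps/\sigma)$. Dominated convergence and \eqref{Rg} give
\begin{equation}\label{well}
 \mu(G)\,\EE_\nu\zeta_0\sim\mu(\cO_0)
 \sim e^{-\cH(z^s)}\prod_l\frac{2\pi}{\beta_l\omega_l^{s_l}} .
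\end{equation}
The difference $\EE_\nu(\zeta-\zeta_0)$ is exponentially small, by
Lemmas~\ref{rare}(iii) and~\ref{relax}(i). This proves the first claim.

For the second, suppose $s_k=+1$; the other case is its mirror image. Let
$\chi(x_k)$ be a fixed smooth profile, rescaled to increase from $0$ at $x_k^0$
to $1$ at $x_k^0+\sigma$. Then
\begin{equation}\label{chi}
 \chi(x_k(\zeta_k))=\int_0^{\zeta_k}p_k\chi'(x_k)\,dt .
\end{equation}
The left side equals the indicator of $\{T<\tau,S=s^k\}$, unless during the
excursion $E_k$ reaches $U_k^0$ and one of the energy constraints defining
$\cO_k$ also fails. This exceptional event has probability at most
$\exp(-\beta_kb_k^{s_k}-c/\sigma^2)=o(w_k(s))$. For a constraint with $l\neq k$,
this is Lemma~\ref{rare}(iii) with $A=\{k,l\}$. If the constraint on $E_k$ fails
first, use (iii) up to the level $U_k^0$, and then (ii) and the strong Markov
property.

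Apply Lemma~\ref{reverse} to the right side of \eqref{chi}, and rescale by
$Y=(z-z^*)/\sigma$, with $z^*$ as in Lemma~\ref{relax}(ii). On the support of
$\chi'$ in $\cO_k$ we have $\cH(z)-\cH(z^*)\ge c|Y|^2-C$. So \eqref{Rg} allows
dominated convergence, and Lemma~\ref{relax}(ii), with $\hat p$ reversed,
identifies the limit of $\cR_kg$. Omitting indices, an integration by parts gives,
for every $\hat x$,
\[
 \int_{\mathbb R}\hat p\;e^{(\omega^2\hat x^2-\hat p^2)/2}\,
 \Phi\Big(\sqrt{\lambda/\gamma}\,[\hat p-(\lambda+\gamma)\hat x]\Big)d\hat p
 =\sqrt{\frac{\lambda}{\lambda+\gamma}}=\frac\lambda\omega .
\]
Since $\int\chi'=1$, we conclude that
\[
 \mu(G)\,\EE_\nu\chi(x_k(\zeta_k))\sim
 e^{-\cH(z^*)}\frac{\lambda_k}{\beta_k\omega_k^0}
 \prod_{l\ne k}\frac{2\pi}{\beta_l\omega_l^{s_l}} .
\]
The ratio of this expression to the last one in \eqref{well} is exactly $w_k(s)$.
\end{proof}

\subsection*{Summing over excursions: proof of Theorem~\ref{t2}(a)}

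Fix $u\ge0$, write $w=w(s)$, and let
$QF(z)=\EE_z[e^{-uw\tau}F(Z_\tau);\tau<T]$ for $z\in N_s$. By
Lemmas~\ref{rare}(iii) and~\ref{relax}(i), the mass defect of $Q$ is
exponentially small, and so is the total variation distance between $Q$ and $Q_0$
on $G$. Hence $\mathsf n(z)=\sum_{j\ge1}Q^j1(z)\ge e^{c/\sigma^2}$. This sum is
finite, because it is at most $\EE_zT$. By \eqref{contract},
$Q^{j_0}F=\nu(F)+O(e^{-c/\sigma^2})\|F\|$ on $G$. Bounding the terms
$1\le j\le j_0$ by $\|F\|$, and writing the later ones as $Q^{j-j_0}Q^{j_0}F$, we
find
\begin{equation}\label{sum}
 \sum_{j\ge0}Q^jF(z)=F(z)+\mathsf n(z)\big[\nu(F)+O(e^{-c/\sigma^2})\|F\|\big].
\end{equation}
We apply this to the following functions, where $s'\ne s$:
\begin{gather*}
 F_0=\EE_z\int_0^\zeta e^{-uwt}dt,\qquad
 F_{s'}=\EE_z[e^{-uwT};T<\tau,S=s'],\\
 F'_{s'}=\EE_z\int_0^\zeta e^{-uwt}1_{D_{s'}}(Z_t)\,dt .
\end{gather*}
By the strong Markov property, the sums \eqref{sum} are the same expectations
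with the clock removed, that is, with $\tau=\infty$.

We have $F_0\le C\ell$. Since $wL\to0$, Lemma~\ref{flux} gives
$\nu(F_0)\sim\bar t$ and $\nu(F_{s^k})\sim\bar t\,w_k(s)$. Let $A$ be the set of
entries in which $s'$ and $s$ differ, and $w_A(s)=\prod_{k\in A}w_k(s)$. To reach
$D_{s'}$, each population in $A$ must cross its barrier. Lemma~\ref{rare}(iii)
and the choice of $\rho$ therefore give
\[
 F_{s'}+F'_{s'}\le e^{o}w_A(s)\ \text{ on }G,\qquad
 F_{s'}+F'_{s'}\le e^{-c/\sigma^2}w_A(s)/w\ \text{ on }N_s .
\]
Thus \eqref{sum} yields
\begin{gather*}
 \EE_z\int_0^Te^{-uwt}dt\sim\mathsf n\bar t,\\
 \EE_z[e^{-uwT};S=s^k]=(1+o(1))\,\mathsf n\bar t\,w_k(s)+o(w_k(s)/w),
\end{gather*}
while patterns with $|A|\ge2$ contribute $o(\mathsf nw+1)$ to $\EE_ze^{-uwT}$.
The identity $e^{-uwT}+uw\int_0^Te^{-uwt}dt=1$ now shows that
$\mathsf n\bar t\,w(1+u)\to1$. This proves (a). For $u=0$ we also obtain
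\begin{equation}\label{multi}
 \PP_z(S=s')+\EE_z\int_0^T1_{D_{s'}}(Z_t)\,dt\le e^{o}\,w_A(s)/w(s).
\end{equation}

\subsection*{The stationary law: proof of Theorem~\ref{t2}(b)}

Fix a small $\sigma$ and cut a long trajectory at its successive changes of
pattern. By Lemma~\ref{global}, the durations of the pieces have bounded
conditional second moments. The strong law for martingale differences thus lets
us replace durations, occupation times and transition counts by their conditional
means.

Take a sequence of change times along which the number of changes $s\to s'$ per
unit time converges, for all $s$ and $s'$, and call the limit $\Omega_{ss'}$.
These fluxes are balanced: $\sum_{s'}\Omega_{ss'}=\sum_{s'}\Omega_{s's}$. Put
$y_s=\sum_{s'}\Omega_{ss'}/w(s)$. Part (a), \eqref{multi} and the ergodic theorem
give
\begin{gather}
 \Omega_{ss^k}=(1+o(1))\,y_sw_k(s),\qquad
 \Omega_{ss'}\le e^{o}y_sw_A(s),\label{Om}\\
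 P_{\rm st}(D_{s'})=(1+o(1))\,y_{s'}
 +O\Big(\sum_{s\ne s'}e^{o}y_sw_A(s)\Big).\label{occ}
\end{gather}

By balance, $y_{s^k}w(s^k)\ge\Omega_{ss^k}$. As $w(s^k)$ is exponentially small,
$y_{s^k}\ge e^{c/\sigma^2}y_sw_k(s)$. In particular, all $y_s$ are positive. Join
$s$ to $s'$ by flipping the entries $k_1,k_2,\dots$ of $A$ one at a time, and let
$s(j)$ be the pattern after $j$ flips. The rate $w_k$ depends on the entries
other than $s_k$ only through a factor $e^{o}$. Hence
\begin{equation}\label{path}
 y_{s(j)}\ge e^{c/\sigma^2}\,y_s\,w_{k_1}(s)\cdots w_{k_j}(s),
 \qquad1\le j\le|A| .
\end{equation}
Taking $j=|A|$ shows that the last term in \eqref{occ} is negligible, so
$P_{\rm st}(D_s)\sim y_s$ for every $s$.

If $|A|\ge2$, then \eqref{Om} and \eqref{path} show that $\Omega_{ss'}$ is
exponentially smaller than the flux on each edge of this path. For the first edge
this holds because $w_A(s)$ contains a further exponentially small factor. Remove
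each such flux and add it to all edges of its path. Balance is preserved, and
each single-flip flux changes by a factor $1+o(1)$.

It follows that $(y_s)$ is a stationary measure for a single-flip chain with
rates $(1+o(1))w_k(s)$. By the Markov chain tree formula \cite{fw}, the
stationary weight of a state is proportional to the sum, over spanning trees
directed towards it, of the product of the rates on the tree. Each product has
$2^n-1$ factors, so $y_s/\sum_{s'}y_{s'}\sim\Pi(s)$. Finally
$\sum_sy_s\sim\sum_sP_{\rm st}(D_s)=1$, and therefore
$P_{\rm st}(D_s)\sim\Pi(s)$. \qed

\end{document}
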